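# Semi-Markov Conditional Random Fields with High-order Dependencies between Segment Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-order feature of a semi-Markov conditional random field tests the labels of several consecutive segments, but it sees the position of only the last one. In this paper, we determine the cost of letting it see other boundaries, such as the place where its label pattern begins. Each label sequence then induces its own graph on the boundaries. Let $w$ be the largest treewidth of these graphs. We give exact inference algorithms that run in time $f(w)N^{O(w)}TL^{w}$, where $N$ is the total length of the patterns, $T$ is the input length, and $L$ is the maximum segment length. Among subtraction-free algorithms, the factor $TL^w$ is optimal for every set of features, and a factor $N^{\Omega(w)}$ is necessary in the worst case. For a single pattern whose feature sees both ends, $w$ is the length of the pattern divided by its period, rounded up, or 2 if that is larger.

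**Keywords:** semi-Markov conditional random field, high-order feature, segmentation, label sparsity, treewidth, monotone circuit

## 1. Introduction

In many segmentation tasks, the evidence for a group of segments depends on the whole stretch of input that the group covers. In a bibliography, the fields *author year title* may fill exactly one line. In a transcript, three consecutive clauses may have a plausible total duration.

Semi-Markov conditional random fields (semi-CRFs) (Sarawagi and Cohen, 2004) extend CRFs (Lafferty et al., 2001) by scoring one segment at a time. Cuong et al. (2014) added features that fire on a pattern of segment labels, and showed that inference is polynomial in the total length of the patterns. As they point out in their Section 2.3.2, such a feature knows the labels of the earlier segments but not their boundaries. It can therefore express neither example above. The restriction is peculiar to the semi-Markov case, since with segments of length one the end of a pattern determines all its positions.

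In this paper, we ask which boundaries a high-order feature can be allowed to see, and at what cost. The direct approach stores recent boundaries in the forward state. It takes time proportional to $TL^K$ for patterns of length $K$. Table 1 shows that this is sometimes optimal and sometimes very wasteful. Changing one label of one pattern can move the optimal exponent from $k$ to 2.

| Label patterns | Boundaries seen | Optimal cost |
|---|---|---|
| any (Cuong et al., 2014) | those of the last segment | $\Theta(TL)$ |
| *author year title* | both ends | $\Theta(TL^2)$ |
| $ababab$ | both ends | $\Theta(TL^3)$ |
| $a^k$ | both ends | $\Theta(TL^k)$ |
| $a^{k-1}b$ | both ends | $\Theta(TL^2)$ |
| $ab,\ a^2b^2,\ \ldots,\ a^kb^k$ | both ends | $\Theta(TL^2)$ |

Table 1: Number of operations needed to compute the partition function without subtraction, for fixed patterns and $k\ge2$.

For a known label sequence, the boundaries form an ordinary graphical model, whose cost is governed by treewidth. The difficulty is that the graph changes with the labels. Inference must sum over exponentially many graphs, use a good tree decomposition for each, and count each exactly once. We show that this can be done with no loss in the exponent of $L$, in time polynomial in the size of the pattern set whenever the treewidth is bounded. We then prove matching lower bounds, and compute the exponent for one pattern from its period.

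## 2. Algorithms for Dependencies between Boundaries

We describe the algorithms for features that may see any subset of the boundaries of their pattern. The correctness proofs are in Appendix A.

### 2.1 Semi-CRFs with Anchored Features

Let $\mathcal Y$ be the label set, let $\mathbf x$ be an input of length $T$, and let $1\le L\le T$. A *segmentation* consists of labels $\mathbf y=y_1\cdots y_p$ and boundaries $0=b_0<\dots<b_p=T$ with $b_t-b_{t-1}\le L$.

A *template* $\tau=(\mathbf z,A)$ consists of a nonempty label pattern $\mathbf z$ and a nonempty set $A\subseteq\{0,\dots,|\mathbf z|\}$ of *anchors*. A model has a finite set $\mathcal Z$ of templates, which always includes the *segment templates* $(a,\{0,1\})$ for $a\in\mathcal Y$. Let $N$ be the sum of the pattern lengths over all templates, and let $K$ be the largest length.

If $y_{i+1}\cdots y_{i+|\mathbf z|}=\mathbf z$, we call $(\tau,i)$ an *occurrence*. It *starts* at $i$, *ends* at $i+|\mathbf z|$, and has *scope* $i+A$. The model is

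$$P(\mathbf y,\mathbf b\mid\mathbf x)=\frac1{Z_{\mathbf x}}\prod_{(\tau,i)}\psi_\tau(\mathbf b_{i+A}),\qquad \psi_\tau(\beta)=\exp\Big(\sum_j\lambda_{\tau j}\,g_{\tau j}(\mathbf x,\beta)\Big),$$

where the product is over all occurrences in $\mathbf y$ and the $g_{\tau j}$ are arbitrary feature functions. We charge unit cost for an arithmetic operation and for a value of $\psi_\tau$.

The model of Cuong et al. (2014) is the case $A=\{|\mathbf z|-1,|\mathbf z|\}$. We call $(\mathbf z,\{0,|\mathbf z|\})$ the *span template* of $\mathbf z$.

### 2.2 Notations

The *boundary graph* $G_{\mathbf y}$ has vertices $0,\dots,p$ and a clique on the scope of every occurrence. It contains the path $0,1,\dots,p$. The *width* of $\mathcal Z$ is

$$w(\mathcal Z)=\max_{\mathbf y}\operatorname{tw}(G_{\mathbf y}),$$

where $\operatorname{tw}$ denotes treewidth and $\mathbf y$ ranges over nonempty label sequences of all lengths. Adjacent vertices differ by at most $K$, so $1\le w(\mathcal Z)\le K$. The construction below makes sense for any integer $w\ge1$, and it will detect whether $w\ge w(\mathcal Z)$.

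**Layers.** Put $c_0=0$. While $c_j<p$, let $c_{j+1}$ be the largest end of an occurrence that starts at or before $c_j$. The *layers* are $V_0=\{0\}$ and $V_j=\{c_{j-1}+1,\dots,c_j\}$. The *block* of $V_j$ is the word $\mathbf u_j=y_{c_{j-1}+1}\cdots y_{c_j}$. Each layer is connected, and no edge skips a layer. There are at most $N$ possible blocks, and a deterministic *block automaton* with at most $(N+1)^2$ states recognizes the valid block sequences (Lemma 1).

**Windows and cuts.** Group $V_1,V_2,\dots$ into consecutive *windows* of $w+2$ layers. Suppose there are $m\ge0$ full windows, with block sequences $e_1,\dots,e_m$. The remaining blocks form the *tail* $e_{m+1}$, and $e_0$ is empty. The layers of a window other than its first and last are its *inner* layers.

A *cut* of a window is a set $S$ of at most $w$ inner vertices that separates the first layer of the window from the last in $G_{\mathbf y}$. We write $\Lambda(S)$ for the component of $G_{\mathbf y}-S$ that contains 0, and put $\bar\Lambda(S)=\Lambda(S)\cup S$. Cuts are recorded relative to their window and ordered lexicographically.

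We also introduce dummy windows $0$ and $m+1$, each with a single empty cut. For window $0$ we set $\Lambda=\emptyset$. For window $m+1$ we set $\Lambda=\{0,\dots,p\}$.

**Pieces.** Let $S$ and $S'$ be cuts of windows $r$ and $r+1$. The *piece* between them is $P=\bar\Lambda(S')\setminus\Lambda(S)$. Its graph is $G_{\mathbf y}[P]$ with $S$ and $S'$ each made into a clique. The piece is *narrow* if this graph has treewidth at most $w$. It *owns* the occurrences whose scope is contained in $P$ but not in $S$. All of this is determined by $e_r,e_{r+1},S,S'$ (Lemma 1).

### 2.3 Forward States

Let $H(S)$ be the graph $G_{\mathbf y}[\bar\Lambda(S)]$ with $S$ made into a clique. Call $S$ *good* if $\operatorname{tw}(H(S))\le w$, and let $\mathcal R_r$ be the set of good cuts of window $r$. The cut of window $0$ is good. The cut of window $m+1$ is good exactly when $\operatorname{tw}(G_{\mathbf y})\le w$. The algorithm rests on two facts.

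1. A cut of window $r+1$ is good if and only if a narrow piece joins it to a good cut of window $r$ (Lemma 3).
2. Over all label sequences, only $f_0(w)N^{O(w)}$ different pairs $(e_r,\mathcal R_r)$ arise, for some function $f_0$ (Lemma 4).

The *summary* $q_r$ consists of $e_r$, $\mathcal R_r$, and the state of the block automaton after $r$ windows. By the first fact, $q_{r+1}$ can be computed from $q_r$ and $e_{r+1}$. By the second, a search from $q_0$ finds few summaries.

We build a directed multigraph $\mathcal D$. It has a sink, and a node $(q,S)$ for each summary $q$ and each good cut $S$ of $q$. The node of $q_0$ is the source. There are two kinds of arcs.

- Suppose a window that is valid after $q$ leads to the summary $q'$. For each good cut $S'$ of $q'$, add an arc $(q,S)\to(q',S')$, where $S$ is the **first** good cut of $q$ joined to $S'$ by a narrow piece.
- For each tail that is valid after $q$, and nonempty if $q=q_0$, add an arc from $(q,S)$ to the sink. Here $S$ is the **first** good cut of $q$ whose final piece is narrow.

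The cut required by the second rule exists for every $q$ and every tail exactly when $w\ge w(\mathcal Z)$. Trying $w=1,2,\dots$ therefore computes the width. From now on, $w=w(\mathcal Z)$.

Every walk from the source to the sink spells a label sequence. Conversely, a label sequence determines its summaries from left to right, and then its cuts from right to left. Hence **each nonempty label sequence corresponds to exactly one walk**.

### 2.4 Training

The regularized log-likelihood is concave in the weights $\lambda_{\tau j}$. Its value and gradient require the partition function and the expected feature sums.

#### 2.4.1 Partition Function

For each arc, fix a tree decomposition of the graph of its piece $P$, with width at most $w$ and at most $|P|$ bags. Let $S$ and $S'$ be the two cuts of the arc. Root the decomposition at a bag containing $S'$, and mark a bag containing $S$.

A *placement* of a vertex set $X$ is a map $\beta:X\to\{0,\dots,T\}$ such that

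$$j-i\le\beta_j-\beta_i\le(j-i)L\qquad\text{for all } i<j \text{ in } X.$$

We also require $\beta_0=0$ and $\beta_p=T$ when these vertices belong to $X$. They occur only in the first and last piece, respectively.

There is a forward variable $\alpha(v,\beta)$ for each node $v$ and each placement $\beta$ of its cut. It equals 1 at the source. At the other nodes,

$$\alpha(v',\beta')=\sum_{\text{arcs } v\to v'}\ \sum_{\mathbf b}\ \alpha(v,\mathbf b_S)\prod_{(\tau,i)\text{ owned by }P}\psi_\tau(\mathbf b_{i+A}),\tag{1}$$

where $\mathbf b$ ranges over the maps on $P$ that extend $\beta'$ and restrict to a placement on every bag.

We evaluate the inner sum by passing messages toward the root. Each bag has one table entry per placement. Each potential is attached to a bag containing its scope, and $\alpha(v,\cdot)$ is attached to the marked bag.

Although $\mathcal D$ has cycles, the dependencies among individual table entries do not, and the value at the sink is $Z_{\mathbf x}$ (Appendix A.5). We evaluate the entries in topological order.

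The computation is a *monotone circuit*: its inputs are the values $\psi_\tau(\beta)$ and nonnegative constants, and its other gates are binary sums and products. The size of a circuit is its number of gates, including inputs.

#### 2.4.2 Expected Feature Sum

Two occurrences of one template in a segmentation lie at different positions, so $Z_{\mathbf x}$ is multilinear in the values $\psi_\tau(\beta)$. The probability that $\tau$ occurs with its anchors at $\beta$ is therefore

$$P(\tau,\beta\mid\mathbf x)=\frac{\psi_\tau(\beta)}{Z_{\mathbf x}}\,\frac{\partial Z_{\mathbf x}}{\partial\psi_\tau(\beta)}.$$

One backward pass through the circuit gives all these derivatives in time linear in its size (Baur and Strassen, 1983; Darwiche, 2003). The expected sum of the feature $g_{\tau j}$ is $\sum_\beta P(\tau,\beta\mid\mathbf x)\,g_{\tau j}(\mathbf x,\beta)$.

### 2.5 Decoding

Evaluating the same circuit with maxima in place of sums gives the weight of a best segmentation. Following the maximizing choices back from the sink recovers its walk and its placements, and hence its labels and boundaries.

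### 2.6 Time Complexity

A summary has at most $N^{w+2}$ next windows, $(N+1)^{w+1}$ tails, and $(wK+1)^w$ cuts. A piece lies among at most $2(w+2)K+1$ consecutive vertices. We can test whether it is narrow, and decompose it if so, in time $|P|^{O(w)}$ (Arnborg et al., 1987). Thus $\mathcal D$ can be built in time $f_1(w)N^{O(w)}$ for some function $f_1$, once for all inputs.

A bag has at most $w+1$ vertices, so it has at most $(T+1)\big(2(w+2)KL\big)^w$ placements. A piece has at most $|P|$ bags and owns at most $N|P|$ occurrences. Multiplying these bounds gives our main result.

**Theorem 1** *There is a function $f$ such that, given any template set $\mathcal Z$, one can compute its width $w$ and build a monotone circuit for $Z_{\mathbf x}$ in time*

$$f(w)\,N^{O(w)}\,T\,L^{w}.$$

*The partition function, all marginals, and a most likely segmentation can be computed within the same bound.*

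## 3. Optimality of the Algorithms

Section 3.1 shows that the bound of Theorem 1 has the right form. Section 3.2 evaluates it for span features. The proofs are in Appendices B and C.

### 3.1 Lower Bounds

We regard the values $\psi_\tau(\beta)$ as indeterminates. Monotone circuits cover the forward algorithm, the inside algorithm, and variable elimination on any encoding of the model. The first bound holds for each template set individually.

**Theorem 2** *For every template set $\mathcal Z$ there is a constant $c>0$ such that, for all $1\le L\le T$, every monotone circuit for $Z_{\mathbf x}$ has size at least $c\,TL^{w(\mathcal Z)}$.*

The next bound shows that the exponent of $N$ must grow linearly with the width.

**Theorem 3** *For every integer $s\ge1$ there are template sets of width at most $3s+3$ and arbitrarily large size $N$ with the following property. For $L=4$ and some $T=O(\log N)$, every monotone circuit for $Z_{\mathbf x}$ has size at least $N^{s-o(1)}$.*

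In these instances, summing over the boundaries of any one label sequence takes only $(\log N)^{O(s)}$ operations. The cost thus comes from not knowing the labels.

Bounded width also characterizes tractability for arbitrary algorithms.

**Theorem 4** *Assume $\mathrm{FPT}\ne\mathrm{W}[1]$. Let $\mathcal C$ be a recursively enumerable class of template sets with a bounded number of anchors per template. Let the potentials be given as tables of positive rationals. Then $Z_{\mathbf x}$ is computable in polynomial time on $\mathcal C$ if and only if $\mathcal C$ has bounded width. The same holds for decoding.*

### 3.2 Span Features

The period $\operatorname{per}(\mathbf z)$ is the least $\pi\ge1$ such that $z_i=z_{i+\pi}$ whenever both are defined. Put $E(\mathbf z)=\lceil|\mathbf z|/\operatorname{per}(\mathbf z)\rceil$.

**Theorem 5** *Let $\mathcal Z$ consist of the span templates of $M\ge1$ patterns $\mathbf z^1,\dots,\mathbf z^M$ of length at least 2, together with any templates whose anchors are two adjacent boundaries. Then*

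$$\max\Big\{2,\ \max_jE(\mathbf z^j)\Big\}\ \le\ w(\mathcal Z)\ \le\ \max\Big\{2,\ \sum_jE(\mathbf z^j)\Big\}.$$

*In particular, adding the span template of one such pattern $\mathbf z$ to a fixed high-order semi-CRF makes the optimal monotone circuit size*

$$\Theta\big(T\,L^{\max\{2,\ \lceil|\mathbf z|/\operatorname{per}(\mathbf z)\rceil\}}\big).$$

### 3.3 Discussions

For one pattern, the exponent measures how often the pattern repeats itself. For several patterns, heavy overlap need not be expensive. The spans of $ab,\dots,a^kb^k$ can nest $k$ deep, but they never cross, so every $G_{\mathbf y}$ is outerplanar and $w=2$. Crossing can also be cheap. Take the $k$ factors of length $k$ of a word with $2k-1$ distinct labels. Their spans cross pairwise, but each 2-connected component of $G_{\mathbf y}$ is a subgraph of a ladder with one extra edge, so $w\le3$. In both cases, a forward state that stores all open starting points holds $k$ positions.

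On the other hand, if every factor of $\mathbf z$ has a span template, then $G_{\mathbf z}$ is complete and $w\ge|\mathbf z|$. Giving span features to all training patterns up to length $K$ therefore costs $TL^K$ as soon as one pattern of that length is present. Label sparsity alone does not make boundary features cheap.

Our results have two limitations. The bound on $f$ is very large, and we have not implemented the algorithm. Also, Theorems 2 and 3 do not exclude savings from subtraction, for example through fast matrix multiplication.

## 4. Related Work

Ye et al. (2009) gave polynomial inference for CRFs with sparse label patterns, and Takhanov and Kolmogorov (2013) improved the running times. Cuong et al. (2014) treated the semi-Markov case, where their boundary graphs are paths. Hierarchical semi-CRFs (Truyen et al., 2008) can score groups of segments, but the groups must be nested. We know of no earlier analysis of overlapping pattern features that see several boundaries.

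Factor graph grammars (Chiang and Riley, 2020) support sums over families of graphs, with an exponent set by the rules of a given grammar. They sum over derivations, so here they would need a grammar that derives each label sequence once. The evident left-to-right grammar carries all open anchors, and Section 3.3 shows that its exponent can exceed $w$ by any amount. Section 2.3 can be read as constructing an unambiguous grammar of optimal width, whose size is polynomial in $N$ for fixed $w$.

Bojańczyk and Pilipczuk (2017) showed that optimal tree decompositions can be produced by monadic second-order transductions. This suggests another route for one fixed template set, but the generic translation from logic to automata gives no polynomial bound in $N$. Bilmes and Bartels (2003) observed that a good interface in a dynamic graphical model may span several time slices. Our cuts are interfaces of this kind, and Lemma 2 shows that $w+2$ connected layers always suffice. Our count of summaries uses the finite congruence of Lagergren and Arnborg (1991).

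Komarath et al. (2020), building on Jerrum and Snir (1982), proved that treewidth determines the monotone complexity of the homomorphism polynomial of a fixed graph. Lemma 6 is their parse-tree argument, adapted to larger scopes and unequal domains. Theorem 4 rests on Grohe et al. (2001) and Grohe (2007). The exponent bounds of Marx (2010) assume the Exponential Time Hypothesis, which has recently been reported false (see MIT Hardness Group et al., 2026). We do not use that hypothesis.

## 5. Conclusion

High-order semi-Markov features can see any boundaries of their patterns at polynomial cost, provided the resulting boundary graphs have bounded treewidth. For every fixed template set, the optimal cost of subtraction-free inference is $\Theta(TL^w)$, the same as for the hardest single label sequence. The width $w$ is computable from the templates, and for one span feature it can be read off from the period of the pattern.

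## Appendix A. Correctness of the Algorithms

We prove four lemmas and then verify Recurrence (1). Throughout the appendices we use three standard facts about tree decompositions.

- **(T1)** The bags meeting a connected vertex set form a subtree. Pairwise intersecting subtrees have a common node. In particular, each clique lies in a bag.
- **(T2)** The intersection of two adjacent bags separates the vertices on the two sides of that tree edge.
- **(T3)** Treewidth at most $w$ is preserved by taking minors and by gluing two graphs along a clique.

Lemma 1 shows that the construction is local. Lemmas 2 and 3 show that it loses nothing in width, and Lemma 4 bounds its size. In all four, $w\ge1$ is arbitrary.

**Lemma 1**

*(a) Each block is a nonempty suffix of a pattern. Each occurrence, from its start to its end, lies within two consecutive layers.*

*(b) A deterministic automaton with at most $(N+1)^2$ states, constructible in polynomial time, recognizes the valid block sequences.*

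*(c) The cuts of window $r$ depend only on $e_r$. A piece, its graph, and the occurrences it owns depend only on its two cuts and on $e_r,e_{r+1}$.*

*(d) Choose any cuts $S_0,\dots,S_{m+1}$, one per window, and let $P_r$ be the piece between $S_r$ and $S_{r+1}$. Then $P_{r-1}\cap P_r=S_r$, and nonconsecutive pieces are disjoint. For each nonempty clique $C$ of $G_{\mathbf y}$, exactly one $r$ satisfies $C\subseteq P_r$ and $C\not\subseteq S_r$.*

**Lemma 2** *Suppose a graph contains the subgraph of $G_{\mathbf y}$ induced by a full window. In every tree decomposition of this graph of width at most $w$, some bag contains a cut of that window.*

**Lemma 3** *For $0\le r\le m$, a cut $S'$ of window $r+1$ is good if and only if window $r$ has a good cut $S$ such that the piece between $S$ and $S'$ is narrow.*

**Lemma 4** *Over all $\mathbf y$ and all full windows $r$, there are at most $f_0(w)N^{2w+4}$ distinct pairs $(e_r,\mathcal R_r)$, where $f_0$ depends only on $w$.*

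### A.1 Proof of Lemma 1

(a) The segment templates ensure $c_j>c_{j-1}$. The occurrence that defines $c_j$ starts at or before $c_{j-1}$, so $\mathbf u_j$ is a suffix of its pattern. An occurrence that starts in $V_j$ ends no later than the next layer, by the definition of that layer.

(b) Take any sequence of nonempty pattern suffixes, and let $c_j$ be its partial lengths. It is the block sequence of its concatenation exactly when the following hold:

- For every $j\ge1$, some occurrence ends at $c_j$ and starts at or before $c_{j-1}$.
- For every $j\ge2$, no occurrence ends in $V_j$ and starts at or before $c_{j-2}$.

The automaton stores the length of the previous block, initially 0. As in Aho and Corasick (1975), it also stores the longest suffix of the labels read so far that is a prefix of a pattern. That suffix and the next block determine all occurrences ending in the next layer. Both conditions can therefore be checked, and the automaton rejects if either fails.

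(c) By (a), an occurrence whose scope meets $V_j$ can be read from the blocks of $V_j$ and its two neighboring layers. So $e_r$ determines every edge with an end in an inner layer of window $r$. A path from the first layer to the last has a subpath between these layers whose interior is inner. Hence $e_r$ determines the cuts.

For a cut $S$, the set $\Lambda(S)$ contains all layers up to the first layer of the window, and nothing from the last layer onward. It contains an inner vertex exactly when that vertex is reachable from the first layer through inner vertices outside $S$. This too is determined by $e_r$.

Finally, a piece lies strictly after the first layer of window $r$ if $r\ge1$, and strictly before the last layer of window $r+1$ if $r<m$. Every occurrence whose scope meets it can thus be read from $e_re_{r+1}$.

(d) The claims about intersections follow from $\bar\Lambda(S_r)\subseteq\Lambda(S_{r+1})$. They imply that at most one $r$ works for $C$. For existence, take the least $r\ge0$ with $C\subseteq\bar\Lambda(S_{r+1})$. Then $C$ has a vertex outside $\bar\Lambda(S_r)$. This vertex has no neighbor in $\Lambda(S_r)$, so $C$ avoids $\Lambda(S_r)$. Thus $C\subseteq P_r$ and $C\not\subseteq S_r$. ∎

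### A.2 Proof of Lemma 2

For each layer $V_j$ of the window, the bags that meet it form a subtree $\mathcal T_j$. If these $w+2$ subtrees intersected pairwise, some bag would have $w+2$ vertices by (T1). Hence $\mathcal T_i$ and $\mathcal T_j$ are disjoint for some $i<j$.

Let $B,B'$ be the first two bags on the shortest tree path from $\mathcal T_i$ to $\mathcal T_j$, and put $X=B\cap B'$. The set $X$ avoids $V_i$ because $B'$ does, and it avoids $V_j$ because $B$ does. Since $B$ meets $V_i$, we have $|X|\le w$. By (T2), $X$ separates $V_i$ from $V_j$.

Let $S=X\cap(V_{i+1}\cup\dots\cup V_{j-1})$. No edge of $G_{\mathbf y}$ skips a layer. So any path from the first layer of the window to the last has a subpath from $V_i$ to $V_j$ whose interior lies strictly between these two layers. This subpath lies in the window and must meet $X$, so it meets $S$. Thus $S\subseteq B$ is a cut. ∎

### A.3 Proof of Lemma 3

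For $r=0$, the graph of the piece is $H(S')$ and there is nothing to prove. Let $r\ge1$. For any cut $S$ of window $r$, making $S$ a clique in $H(S')$ gives exactly $H(S)$ and the graph of the piece, glued along $S$.

If $S$ is good and the piece is narrow, then $S'$ is good by (T3).

Conversely, take a tree decomposition of $H(S')$ of width at most $w$. This graph contains all of window $r$, so by Lemma 2 some bag contains a cut $S$ of that window. The decomposition stays valid when $S$ is made a clique. Therefore both $H(S)$ and the graph of the piece have treewidth at most $w$. ∎

### A.4 Proof of Lemma 4

We use the following result of Lagergren and Arnborg (1991). Consider graphs with $k$ ordered terminals, and let $H\oplus F$ be the graph obtained by identifying corresponding terminals of $H$ and $F$. Write $H\sim H'$ if, for every $F$,

$$\operatorname{tw}(H\oplus F)\le w\iff\operatorname{tw}(H'\oplus F)\le w.$$

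For fixed $k$ and $w$, this equivalence has finitely many classes.

The set $\mathcal R_1$ is determined by $e_1$. Let $r\ge2$. If window $r-1$ has no cut, then $\mathcal R_r=\emptyset$ by Lemma 3. Otherwise let $S$ be its first cut, and let $H=G_{\mathbf y}[\bar\Lambda(S)]$, with the vertices of $S$ as terminals in increasing order.

For each cut $S'$ of window $r$, we have $H(S')=H\oplus F$. Here $F$ is induced by the piece between $S$ and $S'$, with $S'$ made a clique. By the proof of Lemma 1(c), $F$ depends only on $e_{r-1},e_r,S'$. Hence $\mathcal R_r$ is determined by $e_{r-1}$, $e_r$, and the class of $H$. There are at most $N^{2w+4}$ pairs of windows, and $H$ has at most $w$ terminals. ∎

The classes are used only for counting. The algorithm never computes them.

### A.5 Correctness of the Forward Algorithm

We first show that the dependencies are acyclic. Within one arc, messages move toward the root. The source has no incoming arc and the sink has no outgoing arc. So it suffices to consider arcs between two full windows, whose cuts $S$ and $S'$ are nonempty. We claim that if $\alpha(v',\beta')$ depends on $\alpha(v,\beta)$ through such an arc, then $\max\beta<\max\beta'$.

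The dependency passes through one table entry in each bag on the tree path $\Pi$ from the marked bag to the root. Consecutive entries agree on shared vertices. They therefore define a single map $\gamma$ on the union $U$ of these bags, and $\gamma$ extends both $\beta$ and $\beta'$.

The whole interval from $\max S$ to $\min S'$ lies in the piece. Indeed, the path $0,1,\dots,p$ shows that vertices after $\max S$ are outside $\Lambda(S)$, and that vertices before $\min S'$ are in $\Lambda(S')$.

Let $i<j$ be consecutive elements of $U$ in this interval. Suppose no bag of $\Pi$ contains both. By (T2), the intersection of two adjacent bags of $\Pi$ then separates $i$ from $j$ and contains neither. But this intersection lies in $U$, and the path $i,i+1,\dots,j$ has no interior vertex in $U$, a contradiction. So $i$ and $j$ share a bag of $\Pi$, and $\gamma_i<\gamma_j$. Chaining these inequalities gives $\max\beta=\gamma_{\max S}<\gamma_{\min S'}\le\max\beta'$, as claimed.

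We may now expand (1) completely. The value at the sink is a sum over walks, and over maps $\mathbf b$ that are placements on every bag of every piece of the walk. Walks correspond bijectively to label sequences by Section 2.3. By Lemma 1(d), every occurrence contributes its potential exactly once, and every pair $\{t-1,t\}$ lies in some bag. Thus each such $\mathbf b$ gives a segmentation. Conversely, the boundaries of a segmentation form a placement on every vertex set. The value at the sink is therefore $Z_{\mathbf x}$. ∎

## Appendix B. Proofs of the Lower Bounds

Lemma 5 restricts the model to an ordinary factor graph. Lemma 6 extracts tree decompositions from a circuit for that factor graph.

**Lemma 5** *Let $d\ge1$, $L\ge2d$ and $p=\lceil T/d\rceil$. Put $I_0=\{0\}$, $I_p=\{T\}$, and $I_t=\{(t-1)d+1,\dots,td\}$ for $0<t<p$. Let $Y_1,\dots,Y_p\subseteq\mathcal Y$. Setting some segment potentials to zero leaves exactly the segmentations with $p$ segments and arbitrary $y_t\in Y_t$ and $b_t\in I_t$. In these segmentations, occurrences with different starts use disjoint sets of indeterminates.*

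For the second lemma, take finitely many variables with finite domains, and factors whose nonempty scopes cover all the variables. Give each factor $o$ its own table $\phi_o$ of distinct indeterminates, and put $Q=\sum_\xi\prod_o\phi_o(\xi_o)$, where $\xi$ ranges over all assignments. Let $G$ be the graph that joins variables sharing a factor.

**Lemma 6** *Given a monotone circuit for $Q$, one can give each gate $g$ a variable set $X_g$ and an assignment $\xi^g$ to $X_g$ with the following property. For every full assignment $\xi$, the graph $G$ has a tree decomposition whose bags are all sets $X_g$ with $\xi^g$ agreeing with $\xi$.*

### B.1 Proof of Lemma 5

Set $\psi_{(a,\{0,1\})}(\beta,\beta')=0$ unless $a\in Y_t$, $\beta\in I_{t-1}$ and $\beta'\in I_t$ for some $t$. The sets $I_t$ are disjoint, so a surviving segmentation visits them in order. Positions in consecutive sets differ by at least 1 and at most $2d-1$, so all choices are allowed. The positions of the anchors identify their sets $I_t$, and hence the start of the occurrence. ∎

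### B.2 Proof of Lemma 6

Simplify away the gates that compute zero or do not lead to the output. These will not be used. Fix a remaining gate $g$. Follow a path from $g$ to the output, and multiply together one monomial from the other input of each product on the way. There is no cancellation, so this gives a monomial $\nu$ such that $\mu\nu$ is a monomial of $Q$ for every monomial $\mu$ of $g$.

Each monomial of $Q$ uses one entry of every table. Hence all monomials of $g$ use the same set of factors. Let $\partial g$ be the set of variables that occur both in one of these factors and in some factor outside this set. Every monomial of $g$ gives $\partial g$ the same values, namely those given by $\nu$.

For an indeterminate input, let $X_g$ be its scope. For a constant, let $X_g=\emptyset$. For a gate with children $g_1,g_2$, let $X_g=\partial g_1\cup\partial g_2$, which equals $\partial g$ if $g$ is a sum. In every case, all monomials of $g$ give $X_g$ the same values. These values define $\xi^g$.

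Given $\xi$, take a parse tree of its monomial, keeping one child at each sum and both children at each product. Every $\xi^g$ in this tree agrees with $\xi$. Each factor labels exactly one leaf, whose bag is its scope. A variable belongs to $\partial g$ exactly when the edge above $g$ separates two leaves whose scopes contain it. So the bags containing a variable form the subtree spanned by those leaves. The parse tree is thus a tree decomposition of $G$. ∎

### B.3 Proof of Theorem 2

Choose $\mathbf y^*$, of length $\ell$, with $\operatorname{tw}(G_{\mathbf y^*})=w$. Put $d=\lfloor L/(\ell+2)\rfloor$. If $d<2$, then $L$ is bounded by a constant, and the claim holds because $Z_{\mathbf x}$ depends on at least $T$ indeterminates.

Otherwise put $p=\lceil T/d\rceil\ge\ell+2$ and $J=\lfloor(p-1)/(\ell+1)\rfloor=\Omega(T/d)$. Choose $\mathbf y$ of length $p$ that contains $J$ copies of $\mathbf y^*$ on disjoint vertex intervals inside $\{1,\dots,p-1\}$. Apply Lemma 5 with $Y_t=\{y_t\}$. The circuit now computes a polynomial $Q$ as in Lemma 6, with $G=G_{\mathbf y}$.

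Let $j(g)$ be the number of copies that have at least $w+1$ vertices in $X_g$. Each copy has treewidth at least $w$, so in any tree decomposition of $G$ it has $w+1$ vertices in some bag. Hence, for every $\xi$, the sum of $j(g)$ over the gates that agree with $\xi$ is at least $J$.

A uniformly random $\xi$ agrees with $\xi^g$ with probability at most $d^{-(w+1)j(g)}$. Since $jx^j\le x$ for integers $j\ge0$ and $0<x\le\frac12$, a circuit of size $\sigma$ satisfies

$$J\le\sum_gj(g)\,d^{-(w+1)j(g)}\le\sigma\,d^{-(w+1)}.$$

Therefore $\sigma\ge Jd^{w+1}=\Omega(TL^w)$. ∎

### B.4 Proof of Theorem 3

Let $n\ge8$ be a power of two. Put $k=s\log_2n$, $p=(s+1)k$ and $T=2p$. Take disjoint label sets $Y_1,\dots,Y_p$, where $|Y_t|=n$ if $k$ divides $t$ and $|Y_t|=1$ otherwise. Besides the segment templates, use the span templates of all words in $Y_{i+1}\times\dots\times Y_{i+k}$, for $0\le i\le p-k$. Each such product has $n$ words, so $n\le N=O(n\log^2n)$ for fixed $s$.

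*The width.* Split any label sequence into maximal runs in which the index $t$ of the label set increases by one at each step. Every occurrence lies within a run, so the graphs of the runs are glued at single vertices. Each is a subgraph of the graph on $0,\dots,p$ with edges $\{t,t+1\}$ and $\{t,t+k\}$. This graph has a path decomposition whose $r$-th bag, for $1\le r\le k-2$, consists of the residue classes $0$, $r$ and $r+1$ modulo $k$. These bags have $3s+4$ vertices, so the width is at most $3s+3$.

*The circuit size.* Apply Lemma 5 with $d=2$. We obtain a polynomial $Q$ as in Lemma 6, whose variables are the boundaries and the labels $y_k,y_{2k},\dots,y_p$. The span factor ending at $t$ involves $b_{t-k}$, $b_t$, and the one variable label between them.

Divide $b_k,\dots,b_{p-1}$ into $k$ rows by the residue of the index modulo $k$. Each row is connected in $G$, and each of its variables has two values. For $1\le j\le s$, the label $y_{jk}$ is adjacent to $b_{jk},\dots,b_{(j+1)k-1}$, and hence to every row.

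Consider any tree decomposition of $G$. If the subtrees of these $s$ labels intersect pairwise, some bag contains all of them. Otherwise two of them are disjoint. The subtree of every row then contains the tree path between these two, so some bag meets all $k$ rows. In either case, some bag has at least $n^s=2^k$ assignments.

By Lemma 6, every $\xi$ therefore agrees with some gate that agrees with at most a fraction $n^{-s}$ of all assignments. There must be at least $n^s=N^{s-o(1)}$ gates. ∎

### B.5 Proof of Theorem 4

For bounded width, apply Theorem 1 and discard the gates that compute zero or do not lead to the output. Each remaining gate computes a sum of at most $(2N)^T$ multilinear monomials, so all numbers have polynomial length.

For unbounded width, we use the following theorem (Grohe et al., 2001; Grohe, 2007). Let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth. Unless $\mathrm{FPT}=\mathrm W[1]$, binary constraint satisfaction with constraint graph in $\mathcal G$ is not fixed-parameter tractable in the size of the graph.

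Let $\mathcal G$ consist of all boundary graphs of members of $\mathcal C$. Given an instance with graph $G\in\mathcal G$ and domain size $d$, find $\mathcal Z\in\mathcal C$ and $\mathbf y$ with $G_{\mathbf y}\cong G$ by enumeration. This takes time depending only on $G$. Pad $\mathbf y$ with one label on each side, and apply Lemma 5 with $T=(|\mathbf y|+2)d$ and $L=2d$. Every vertex of $G$ now has $d$ possible positions.

Assign each constraint to an occurrence whose scope contains its edge. Set a remaining potential to 0 if it violates an assigned constraint, and to 1 otherwise. Finally, replace every 0 by $\frac12(2N)^{-T}$.

There are at most $(2N)^T$ segmentations. If the instance is satisfiable, one of them has weight 1. Otherwise $Z_{\mathbf x}\le\frac12$. Either the partition function or a best segmentation therefore decides the instance. The tables have size polynomial in $N$ and $T$ because the number of anchors is bounded. A polynomial algorithm on $\mathcal C$ would thus contradict the cited theorem. ∎

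## Appendix C. Proof of Theorem 5

*Upper bound.* Fix $\mathbf y$, and call an occurrence of a span template of some $\mathbf z^j$ a *chord*. All other templates contribute only edges of the path. If two occurrences of $\mathbf z$ start at distance $\delta$ with $0<\delta<|\mathbf z|$, then $\delta$ is a period of $\mathbf z$. So at most $E(\mathbf z)$ occurrences of $\mathbf z$ cover any one segment, and at most $\Delta=\sum_jE(\mathbf z^j)$ chords do.

Let $t_0<t_1<\cdots$ be the endpoints of the chords. Let $B_i$ consist of $t_i$, $t_{i+1}$, and the starts of the chords that cover the interval between them. The bags containing any given vertex are consecutive, and each chord has both endpoints in the last bag whose interval it covers.

We claim that $|B_i|\le\Delta+1$. If a chord starts at $t_i$, then $t_i$ is among the at most $\Delta$ starts, and the claim follows. Otherwise a chord ends at $t_i$. That chord and all the chords covering the interval then cover the segment ending at $t_i$. So there are at most $\Delta-1$ starts, and the claim follows again.

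The remaining vertices lie on paths between consecutive endpoints, or on the two ends of the path. They can be attached using bags of size at most three. Hence $\operatorname{tw}(G_{\mathbf y})\le\max\{2,\Delta\}$.

*Lower bound.* Let $\mathbf z=\mathbf z^j$. The graph $G_{\mathbf z}$ contains a cycle, so $w\ge2$. Put $\pi=\operatorname{per}(\mathbf z)$ and $E=E(\mathbf z)$, and assume $E\ge2$. Let $\mathbf y$ be a long repetition of $z_1\cdots z_\pi$.

Contract each interval $W_i=\{(i-1)\pi+1,\dots,i\pi\}$ to a vertex $i$. A chord starts at $i\pi\in W_i$ and ends at $i\pi+|\mathbf z|\in W_{i+E}$. The contracted graph therefore has the edges $\{i,i+1\}$ and $\{i,i+E\}$. On the vertices $1,\dots,E^2$ it contains the $E\times E$ grid, which has treewidth $E$. By (T3), $w\ge E$.

The last statement of the theorem follows from Theorems 1 and 2. ∎

## Appendix D. An Example for the Construction

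Take one label $a$, its segment template, and the span template of $aa$. Then $G_{\mathbf y}$ joins vertices at distance 1 or 2, and $w=2$. For a label sequence of even length, the layers after $V_0$ are $\{1,2\},\{3,4\},\dots$.

The first window is $\{1,\dots,8\}$. Its cuts are $\{3,4\}$, $\{4,5\}$ and $\{5,6\}$, and later windows are shifted copies. All cuts are good and all pieces are narrow. Summing over every choice of cuts would count a sequence with $m$ windows $3^m$ times.

The rule of Section 2.3 keeps only the first cut of each window. The piece between the first two windows is then $\{3,\dots,12\}$, with bags $\{t-2,t-1,t\}$ for $5\le t\le12$. Each bag has $O(TL^2)$ placements, in agreement with Theorem 5.

## References

Alfred V. Aho and Margaret J. Corasick. Efficient string matching: an aid to bibliographic search. *Communications of the ACM*, 18(6), 1975.

Stefan Arnborg, Derek G. Corneil, and Andrzej Proskurowski. Complexity of finding embeddings in a k-tree. *SIAM Journal on Algebraic and Discrete Methods*, 8(2), 1987.

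Walter Baur and Volker Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22(3), 1983.

Jeff A. Bilmes and Chris Bartels. On triangulating dynamic graphical models. In *Uncertainty in Artificial Intelligence*, 2003.

Mikołaj Bojańczyk and Michał Pilipczuk. Optimizing tree decompositions in MSO. In *Symposium on Theoretical Aspects of Computer Science*, 2017.

David Chiang and Darcey Riley. Factor graph grammars. In *Advances in Neural Information Processing Systems*, 2020.

Nguyen Viet Cuong, Nan Ye, Wee Sun Lee, and Hai Leong Chieu. Conditional random field with high-order dependencies for sequence labeling and segmentation. *Journal of Machine Learning Research*, 15:981–1009, 2014.

Adnan Darwiche. A differential approach to inference in Bayesian networks. *Journal of the ACM*, 50(3), 2003.

Martin Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM*, 54(1), 2007.

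Martin Grohe, Thomas Schwentick, and Luc Segoufin. When is the evaluation of conjunctive queries tractable? In *ACM Symposium on Theory of Computing*, 2001.

Mark Jerrum and Marc Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3), 1982.

Balagopal Komarath, Anurag Pandey, and C. S. Rahul. Graph homomorphism polynomials: algorithms and complexity. arXiv:2011.04778, 2020.

John Lafferty, Andrew McCallum, and Fernando Pereira. Conditional random fields: probabilistic models for segmenting and labeling sequence data. In *International Conference on Machine Learning*, 2001.

Jens Lagergren and Stefan Arnborg. Finding minimal forbidden minors using a finite congruence. In *International Colloquium on Automata, Languages and Programming*, 1991.

Dániel Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.

MIT Hardness Group, Josh Brunner, Erik D. Demaine, Fabian Frei, Timothy Gomez, Markus Hecher, Jeffery Li, and Jayson Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

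Sunita Sarawagi and William W. Cohen. Semi-Markov conditional random fields for information extraction. In *Advances in Neural Information Processing Systems*, 2004.

Rustem Takhanov and Vladimir Kolmogorov. Inference algorithms for pattern-based CRFs on sequence data. In *International Conference on Machine Learning*, 2013. Extended version: arXiv:1210.0508.

Tran T. Truyen, Dinh Q. Phung, Hung H. Bui, and Svetha Venkatesh. Hierarchical semi-Markov conditional random fields for recursive sequential data. In *Advances in Neural Information Processing Systems*, 2008.

Nan Ye, Wee Sun Lee, Hai Leong Chieu, and Dan Wu. Conditional random fields with high-order features for sequence labeling. In *Advances in Neural Information Processing Systems*, 2009.
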